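# The price of monotone refinement for box-based piecewise linear relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Box-based relaxations for mixed-integer nonconvex optimization replace a constraint function of $l$ variables by one affine underestimator per box. With the least squares construction of Eichfelder, Link, Volkwein, and Warnow, splitting or tightening a box can weaken the relaxation. We ask whether underestimators can be assigned to the boxes so that this never happens, while the error on every box stays within a fixed factor of the best affine error on that box. If each underestimator may depend only on the function values on its own box, the answer is negative: on boxes with relative edge lengths at least $\delta\le(2l)^{-2}$, the best factor has exact order $l\log(1/\delta)$. If values outside the box may be used, the answer is positive for every continuous function, with factor $125\,l$ on all boxes. For each quadratic function we determine the best factor exactly; its worst case has order $\sqrt l$. For parallelograms, and for tetrahedra intersected with possibly degenerate boxes, some Lipschitz function admits no finite factor.

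**Key Words:** nonconvex optimization, mixed-integer optimization, piecewise linear relaxation, inclusion isotonicity, bound tightening.

**Mathematics subject classifications (MSC 2010):** 90C11, 90C26, 65G40, 41A29

## 1 Introduction

Relax-and-refine methods solve mixed-integer nonconvex problems through a sequence of mixed-integer linear relaxations, whose accuracy is raised by partitioning the domains of the constraint functions [5, 10]. In the multi-objective method of Eichfelder, Link, Volkwein, and Warnow [10], every search zone in the image space carries its own relaxation. The cells are boxes rather than simplices, because a box remains a box when variable bounds are tightened. On each box, a plane is fitted by least squares to the function values at the vertices and then shifted until it underestimates the function. Related fit-and-shift constructions appear in [12, 18].

As observed in [10, Sections 3 and 5], this refinement is not monotone: the plane on a subbox need not lie above the plane on the larger box. This is one of the reasons why the algorithm has a step for rebuilding its lower bound set. It also makes the result of bound tightening depend on the order of the variables (Example 2.5). The missing property is known in interval analysis as *inclusion isotonicity* [14].

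Isotonicity has been established for mean value forms [6], for McCormick relaxations [13, 17], and for the convex hull of Bernstein control points [11]. The last paper also shows that two simpler enclosures, built from few control points, are not isotone. These results concern particular constructions for differentiable, factorable, or polynomial functions. Accuracy is usually measured by the order of convergence on shrinking boxes [3]. The least squares construction has a different kind of guarantee: for every continuous function of $l$ variables and on every box, its error is at most $1+\sqrt l$ times that of the best plane (Example 2.3). We ask whether a guarantee of this kind is compatible with isotonicity. To our knowledge, this question has not been studied. We obtain four results.

1. **Local rules fail, at a sharp rate.** Suppose that the plane on a box depends only on the restriction of the function to that box, as in [10]. On boxes with relative edge lengths at least $\delta\le(2l)^{-2}$, the best factor of an isotone rule lies between $\frac1{32}\,l\log_2(1/\delta)$ and $32\,l\log_2(1/\delta)$ (Theorem 4.1). Hence no change of the fit or of the shift gives a bounded factor on all boxes.
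2. **Looking outside the box removes the logarithm.** Every continuous function has an isotone scheme on all boxes with factor $125\,l$ (Theorem 5.1).
3. **For quadratic functions the best factor is explicit.** It is attained by the least squares slope with a larger shift (Theorem 6.2). It is at most $1+\sqrt{2l}$ and can be at least $\sqrt{l/8}$, so the dimension cannot be removed from the second result.
4. **The shape of the cells matters.** Some Lipschitz function has no isotone scheme with a finite factor on parallelograms. The same holds for tetrahedra intersected with possibly degenerate boxes (Theorem 7.1).

Choosing a point from nested convex sets without memory and with little movement is the subject of [4]. Our problem is of a similar type, but the norm that measures the movement changes with the box.

Section 2 contains the definitions and the consequences of isotonicity for the algorithm. Section 3 reduces the construction of isotone schemes to a choice of slopes. Sections 4 to 7 prove the four results in the order above.

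## 2 Definitions and notations

Inequalities and absolute values of vectors and matrices are taken componentwise, and $[l]:=\{1,\dots,l\}$. Let $X\subseteq\mathbb R^l$ be a compact box with nonempty interior, and let $g\colon X\to\mathbb R$ be continuous. We write $\mathbb B$ for the family of all nonempty compact subboxes of $X$, and $w_i(B)\ge0$ for the $i$-th edge length of $B$. Edges of length zero are allowed, since bound tightening can fix variables. For $\delta\in(0,1]$ we set
$$\mathbb B_\delta:=\{B\in\mathbb B\mid w_i(B)\ge\delta\,w_i(X)\text{ for all }i\in[l]\}.$$

A *cell* is a nonempty compact convex set $B\subseteq X$. For a slope $\alpha\in\mathbb R^l$ let
$$\omega(B,\alpha):=\max_{x\in B}\big(g(x)-\alpha^\top x\big)-\min_{x\in B}\big(g(x)-\alpha^\top x\big),\qquad \gamma(B):=\min_{\alpha\in\mathbb R^l}\omega(B,\alpha).$$
The minimum is attained, because $\omega(B,\cdot)$ depends only on the component of $\alpha$ parallel to $B$ and is coercive in it. The number $\gamma(B)$ is the smallest possible error $\max_B(g-\mathcal L)$ of an affine underestimator $\mathcal L$ of $g$ on $B$. Neither $\omega$ nor $\gamma$ increases when $B$ shrinks.

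**Definition 2.1** *Let $\mathbb F$ be a family of cells. A* scheme *for $g$ on $\mathbb F$ is a family $(\mathcal L_B)_{B\in\mathbb F}$ of affine functions with $\mathcal L_B\le g$ on $B$.*

*(i) The scheme is* isotone *if $\mathcal L_B\le\mathcal L_{B'}$ on $B'$ for all $B,B'\in\mathbb F$ with $B'\subseteq B$.*

*(ii) It has* factor *$C$ if $\max_B(g-\mathcal L_B)\le C\gamma(B)$ for all $B\in\mathbb F$.*

*(iii) A* rule *assigns a scheme on $\mathbb F$ to every continuous $g$. It is isotone, or has factor $C$, if this holds for all of its schemes. It is* local *if any two functions that coincide on $B\in\mathbb F$ receive the same $\mathcal L_B$.*

We use the following comparison of slopes throughout.

**Lemma 2.2** *Let $B,B'\in\mathbb B$ intersect, and let $\alpha,\alpha'\in\mathbb R^l$. Then*
$$\sum_{i\in[l]}|\alpha_i-\alpha'_i|\,w_i(B\cap B')\le\omega(B,\alpha)+\omega(B',\alpha') \tag{2.1}$$
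*and*
$$\omega(B,\alpha')\le\omega(B,\alpha)+\sum_{i\in[l]}|\alpha_i-\alpha'_i|\,w_i(B). \tag{2.2}$$

*Proof.* The sums are the oscillations of $(\alpha-\alpha')^\top x$ on $B\cap B'$ and on $B$. Both claims follow from the subadditivity of the oscillation. □

**Example 2.3** The least squares rule of [10, Section 5] is local and has factor $1+\sqrt l$. To see the latter, drop the fixed variables and rescale so that $B=[-1,1]^l$. Write $g(x)=\alpha^\top x+\beta+\rho(x)$ with $|\rho|\le\gamma(B)/2$. The constant $1$ and the coordinate functions are orthonormal for the uniform measure on the vertices. By Bessel's inequality, the least squares slope is therefore $\alpha+\hat\rho$ with $\|\hat\rho\|_2\le\gamma(B)/2$. By (2.2), the error is at most $\gamma(B)+2\|\hat\rho\|_1\le(1+\sqrt l)\gamma(B)$.

Next we record what isotonicity means for the method of [10]. Consider objectives $f\colon\mathbb R^n\to\mathbb R^r$ and constraints $g_j(x_{\mathcal J_j})\le0$. Let the compact set $Z\subseteq\mathbb R^n$ collect the box, linear, and integrality constraints. A relaxation $\mathcal R$ lists finitely many boxes for each $g_j$. Its feasible set $S^{\mathcal R}$ consists of all $x\in Z$ such that, for each $j$, some listed box $B$ satisfies $x_{\mathcal J_j}\in B$ and $\mathcal L_B(x_{\mathcal J_j})\le0$.

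Given variable bounds in the form of a box $Y\subseteq\mathbb R^n$, let $\mathcal R|_Y$ arise by intersecting each listed box with the corresponding projection of $Y$. Fix $\mathcal R$ and a cut-off $u\in\mathbb R^r$. The tightening step $T_i$ replaces the $i$-th edge of $Y$ by the smallest interval containing
$$\{x_i\mid x\in Y\cap S^{\mathcal R|_Y},\ f(x)\le u\}.$$
It returns $\emptyset$ if this set is empty.

**Proposition 2.4** *Let each $g_j$ be relaxed by an isotone scheme on all subboxes of its domain.*

*(i) If every box of $\mathcal R'$ lies in a box of $\mathcal R$ for the same constraint, then $S^{\mathcal R'}\subseteq S^{\mathcal R}$.*

*(ii) The set $\bigcap_kT_{i_k}\cdots T_{i_1}(Y)$ is the same for all sequences $(i_k)$ that contain each $i\in[n]$ infinitely often.*

*Proof.* Part (i) is immediate from Definition 2.1. It shows that each $T_i$ preserves inclusions, and we have $T_i(Y)\subseteq Y$. Hence, inserting further steps into a finite sequence can only shrink its result. Every initial segment of one admissible sequence is a subsequence of an initial segment of any other. This gives (ii). □

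The argument for (ii) is standard for monotone contractions; cf. [1, 7]. It does not apply to the least squares rule.

**Example 2.5** Let $g(x)=x_1^2-x_2$ on $[-1,1]^2$, with the linear constraint $x_1\ge0$, a single box, and an inactive cut-off. The least squares rule returns the tangent plane at the center of the current box. Tightening $x_2$ first uses the cut $x_2\ge0$, and the process stops at $[0,1]\times[0,1]$. Tightening $x_1$ first replaces this cut by $x_2\ge x_1-\frac14$, and the process stops at $[0,1]\times[-\frac14,1]$.

**Remark 2.6** Along a single decreasing sequence of cells, monotonicity is easy to enforce. One can keep the old inequalities, or use the doubling technique from online algorithms [8] as follows. At an update on a cell with $\gamma(B)=t$, lower the best underestimator by $t$, so that its errors lie in $[t,2t]$. Keep it until $\gamma\le t/2$. This is monotone and has factor $4$. However, the planes then depend on the history, and relaxations from different search zones or tightening orders need not be comparable as in Proposition 2.4. Definition 2.1 requires one plane per cell, regardless of how the cell was reached.

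## 3 From slopes to isotone schemes

Let $\mathbb F\subseteq\mathbb B$ and let $a\colon\mathbb F\to\mathbb R^l$ be a choice of slopes. A *chain* from $B$ is a sequence $B=B_0\supseteq B_1\supseteq\dots\supseteq B_m$ in $\mathbb F$ with $m\ge0$. Its *$i$-th variation* is
$$\sum_{k=1}^m|a_i(B_k)-a_i(B_{k-1})|\,w_i(B_k).$$
We denote by $V_i(B)$ the supremum of the $i$-th variation over all chains from $B$. The intercepts are now obtained as shortest path potentials, as in Rockafellar's construction of a convex function from a cyclically monotone relation [16].

**Lemma 3.1** *If all $V_i(B)$ are finite, then there is an isotone scheme on $\mathbb F$ with slopes $a(B)$ and*
$$\max_B(g-\mathcal L_B)\le\omega(B,a(B))+\sum_{i\in[l]}V_i(B).$$
*The function $\mathcal L_B$ depends only on $g|_B$ and on the values of $a$ on subboxes of $B$.*

*Proof.* For a chain from $B$, write $a^k:=a(B_k)$. Let $\beta(B)$ be the infimum of
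$$g(z)-(a^m)^\top z+\sum_{k=1}^m(a^k-a^{k-1})^\top x^k \tag{3.1}$$
over all chains from $B$, all $x^k\in B_k$, and all $z\in B_m$. Set $\mathcal L_B(x):=a(B)^\top x+\beta(B)$. The expression (3.1) equals
$$g(z)-a(B)^\top z+\sum_{k=1}^m(a^k-a^{k-1})^\top(x^k-z).$$
Since $x^k,z\in B_k$, we obtain
$$\beta(B)\ge\min_{z\in B}\big(g(z)-a(B)^\top z\big)-\sum_iV_i(B).$$
Thus $\beta(B)$ is finite and the error bound holds. Chains with $m=0$ show that $\mathcal L_B\le g$ on $B$.

Now let $x\in B'\subseteq B$. Placing $B$ in front of any chain from $B'$ and choosing $x^1=x$ gives $\beta(B)\le\beta(B')+(a(B')-a(B))^\top x$. This is the inequality $\mathcal L_B(x)\le\mathcal L_{B'}(x)$. □

To control the variation, we round the best error. The *level* $t(B)$ is the smallest element of $\{0\}\cup\{2^k\mid k\in\mathbb Z\}$ that is at least $\gamma(B)$. Thus $\gamma(B)\le t(B)\le2\gamma(B)$, and levels do not increase along chains. We use two conditions with constants $\mu,\nu\ge0$, both required for every $i\in[l]$.

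**(A)** For every $B\in\mathbb F$ with $w_i(B)>0$, there is a slope $\alpha$ with $\omega(B,\alpha)\le t(B)$ and $0\le\alpha_i-a_i(B)\le\mu\,t(B)/w_i(B)$.

**(B)** Every chain of constant level $t>0$ with $w_i(B_m)>0$ has $i$-th variation at most $\nu t$.

Condition (A) alone implies
$$|a_i(B')-a_i(B)|\,w_i(B')\le(\mu+2)\,t(B)\qquad\text{for }B'\subseteq B. \tag{3.2}$$
Indeed, let $w_i(B')>0$, and let $\alpha,\alpha'$ be the slopes from (A) for $B,B'$. By (2.1), we have $|\alpha_i-\alpha_i'|\,w_i(B')\le2t(B)$. Moreover, $\alpha_i-a_i(B)$ and $\alpha'_i-a_i(B')$ both lie in $[0,\mu t(B)/w_i(B')]$.

**Lemma 3.2** *Under (A) and (B), the scheme from Lemma 3.1 has factor $1+(4\nu+6\mu+12)\,l$.*

*Proof.* Consider a chain from $B$. Steps with $w_i(B_k)=0$ contribute nothing to the $i$-th variation. By (3.2), the same is true for steps at level zero. For each positive level $t$, the steps within that level contribute at most $\nu t$, and the step leaving it contributes at most $(\mu+2)t$. The distinct levels sum to at most $2t(B)\le4\gamma(B)$. Hence
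$$V_i(B)\le4(\nu+\mu+2)\gamma(B).$$

Let $\alpha^\star$ satisfy $\omega(B,\alpha^\star)=\gamma(B)$. By (A) and (2.1),
$$|a_i(B)-\alpha^\star_i|\,w_i(B)\le(\mu+2)t(B)\le2(\mu+2)\gamma(B).$$
Therefore (2.2) gives $\omega(B,a(B))\le(1+2(\mu+2)l)\gamma(B)$. The claim follows from Lemma 3.1. □

## 4 Local rules

A local rule must commit to a plane on a box without knowing how the function continues outside. For the lower bound below, we continue the function so that the plane has to turn at every scale and in every coordinate. The deviations from linearity are placed so that they do not add up.

**Theorem 4.1** *Let $0<\delta\le(2l)^{-2}$.*

*(i) There is a local isotone rule on $\mathbb B_\delta$ with factor $32\,l\log_2(1/\delta)$.*

*(ii) For every local isotone rule on $\mathbb B_\delta$, even one defined only for smooth functions, there is a function $g\in C^\infty$ with*
$$\gamma(X)\le16\qquad\text{and}\qquad\max_X(g-\mathcal L_X)\ge\tfrac12\,l\log_2(1/\delta).$$
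*In particular, the factor of such a rule is at least $\frac1{32}\,l\log_2(1/\delta)$.*

*Proof.* (i) Set $a_i(B):=\max\{\alpha_i\mid\omega(B,\alpha)\le t(B)\}$. The maximum exists because $B$ has nonempty interior, and it depends only on $g|_B$. Condition (A) holds with $\mu=0$.

Along a chain of constant level $t$, the numbers $a_i(B_k)$ are nondecreasing. Group the indices $k\ge1$ according to the integer $j$ with $2^{-j-1}<w_i(B_k)/w_i(X)\le2^{-j}$. There are at most $\log_2(1/\delta)+1$ groups. By (3.2), a group $\{k_1,\dots,k_2\}$ contributes at most
$$2w_i(B_{k_2})\big(a_i(B_{k_2})-a_i(B_{k_1-1})\big)\le4t.$$
Hence (B) holds with $\nu=4\log_2(1/\delta)+4$. Lemmas 3.1 and 3.2 yield a local isotone rule with factor $1+(16\log_2(1/\delta)+28)\,l$. This proves (i), as $\log_2(1/\delta)\ge2$.

(ii) We may assume $X=[-1,1]^l$. Let $N:=\lfloor\log_2(1/(l\delta))\rfloor$, so that $N\ge\frac12\log_2(1/\delta)\ge1$. Put $r_k:=2^{k-N}$ for $0\le k\le N$, and note that $r_0\ge l\delta$. For $i\in[l]$ and $0\le k<N$, define
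$$B_{i,k}:=[-1,1]^{i-1}\times[-r_k,r_k]\times[-\delta,\delta]^{l-i}\in\mathbb B_\delta.$$
These boxes increase in the lexicographic order of $(i,k)$. Choose smooth functions $\chi_{i,k}\colon\mathbb R^l\to[0,1]$ that vanish on $B_{i,k}$ and equal $1$ outside the interior of $2B_{i,k}$. For signs $\varsigma_{i,k}\in\{-1,1\}$, let
$$g(x):=\sum_{i=1}^l\sum_{k=0}^{N-1}\varsigma_{i,k}\,\chi_{i,k}(x)\,\frac{x_i}{r_k},\qquad s_{i,k}:=\sum_{j<k}\frac{\varsigma_{i,j}}{r_j},\qquad s:=(s_{i,N})_{i\in[l]}.$$

We first bound $\gamma(X)$, for any choice of the signs. We have
$$|g(x)-s^\top x|\le\sum_{i=1}^lD_i(x),\qquad D_i(x):=\sum_{k=0}^{N-1}(1-\chi_{i,k}(x))\frac{|x_i|}{r_k}.$$
Only terms with $|x_i|<2r_k$ contribute to $D_i(x)$, so $D_i(x)\le4$. If $|x_i|<2\delta$, then $D_i(x)\le2|x_i|/r_0\le4/l$. If $|x_j|\ge2\delta$ for some $j>i$, then $D_i(x)=0$. So among the indices with $|x_i|\ge2\delta$, only the largest contributes. It follows that $\sum_iD_i(x)\le8$ and $\gamma(X)\le16$.

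We now choose the signs. The restriction of $g$ to $B_{i,k}$ depends only on the signs preceding $(i,k)$. By locality, so does $\mathcal L_{B_{i,k}}$. Let $a_{i,k}$ be the $i$-th component of its slope. Proceeding in lexicographic order, we set $\varsigma_{i,k}:=1$ if $s_{i,k}\ge a_{i,k}$, and $\varsigma_{i,k}:=-1$ otherwise.

For the resulting $g$, write $\mathcal L_X(x)=a^\top x-\sigma$. Put $a_{i,N}:=a_i$ and $p_{i,k}:=|s_{i,k}-a_{i,k}|\,r_k$ for $0\le k\le N$. The choice of the signs gives $|s_{i,k+1}-a_{i,k}|\,r_k=p_{i,k}+1$, and thus
$$|a_{i,k+1}-a_{i,k}|\,r_k\ge p_{i,k}+1-\tfrac12p_{i,k+1}.$$
Summation over $k$ yields
$$\sum_{k=0}^{N-1}|a_{i,k+1}-a_{i,k}|\,r_k\ge N-\tfrac12|s_i-a_i|. \tag{4.1}$$

If $B'\subseteq B$ are centered at the origin and their planes have slopes $\alpha'$ and $\alpha$, then isotonicity means
$$\mathcal L_{B'}(0)-\mathcal L_B(0)\ge\sum_{i=1}^l|\alpha_i'-\alpha_i|\,\frac{w_i(B')}2.$$
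We add these inequalities for consecutive members of $B_{1,0}\subseteq\dots\subseteq B_{l,N-1}\subseteq X$. The left-hand sides sum to at most $\sigma$, because $\mathcal L_{B_{1,0}}(0)\le g(0)=0$.

On the right-hand side, the terms for coordinate $i$ sum to at least the left-hand side of (4.1). For the summand $k=N-1$, we use the triangle inequality over all steps from $B_{i,N-1}$ to $X$, on each of which $w_i(B')/2\ge r_{N-1}$. Consequently,
$$\sigma\ge lN-\tfrac12\|s-a\|_1.$$
At the vertices of $X$ all $\chi_{i,k}$ equal $1$, so $g(x)=s^\top x$ there. Hence $\max_X(g-\mathcal L_X)\ge\sigma+\|s-a\|_1\ge lN$. □

Restricting a rule from $\mathbb B$ to $\mathbb B_\delta$ and letting $\delta\to0$ gives the following.

**Corollary 4.2** *No local isotone rule on $\mathbb B$ has a finite factor, even for smooth functions of one variable.*

## 5 An isotone scheme on all boxes

The logarithm in Theorem 4.1 arises because the slope may turn at every scale. We now take the slope from a larger box on which $g$ is still approximated at the same level. A penalty favors boxes that are long in the coordinate under consideration, since they determine that component of the slope most precisely. Two such boxes can disagree substantially only if they extend to opposite sides. As we show, this is charged only once per level.

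**Theorem 5.1** *Every continuous function $g\colon X\to\mathbb R$ has an isotone scheme on $\mathbb B$ with factor $125\,l$.*

*Proof.* Set $a_i(B):=0$ if $w_i(B)=0$. Otherwise, let
$$a_i(B):=\max\Big\{\alpha_i-\frac{4t(B)}{w_i(E)}\ \Big|\ B\subseteq E\in\mathbb B,\ \alpha\in\mathbb R^l,\ \omega(E,\alpha)\le t(B)\Big\}. \tag{5.1}$$
To see that the maximum exists, note that we may replace all edges of $E$ except the $i$-th by those of $B$, and then set $\alpha_j=0$ whenever $w_j(B)=0$. The remaining pairs $(E,\alpha)$ form a nonempty set, which is closed by continuity and bounded by (2.1). A maximizer shows that (A) holds with $\mu=4$.

We verify (B). Let $B_0\supseteq\dots\supseteq B_m$ have constant level $t>0$ and $w_i(B_m)>0$. Write $a_k:=a_i(B_k)$ and $w_k:=w_i(B_k)$. The feasible set in (5.1) grows with $k$, so
$$a_0\le a_1\le\dots\le a_m.$$
Let $(E_k,\alpha^k)$ be a maximizer for $B_k$, and put $\rho_k:=w_i(E_k)\ge w_k$.

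Fix $z\in B_m$, which lies in every $E_k$. The $i$-th edge of $E_k$ contains $[z_i,z_i+\rho_k/2]$ or $[z_i-\rho_k/2,z_i]$. We say that $k$ has type $+$ if it contains the first interval, and type $-$ otherwise. If $j\le k$ have the same type, then $w_i(E_j\cap E_k)\ge\min\{\rho_j,\rho_k\}/2$. By (2.1),
$$\alpha^k_i-\alpha^j_i\le\frac{4t}{\min\{\rho_j,\rho_k\}}\le\frac{4t}{\rho_j}+\frac{4t}{\rho_k}.$$
The penalty in (5.1) cancels the last term, and we obtain
$$a_k-a_j\le\frac{8t}{\rho_j}\le\frac{8t}{w_j}\qquad\text{for }j\le k\text{ of the same type}. \tag{5.2}$$

Let $q$ be the first index whose type differs from that of $0$, with $q:=m+1$ if there is none. By (5.2), the steps $1,\dots,q-1$ contribute at most $w_0(a_{q-1}-a_0)\le8t$ to the variation.

Suppose that $q\le m$. By (3.2), step $q$ contributes at most $6t$. The remaining steps contribute at most $w_q(a_m-a_q)$. If $m$ has the type of $q$, this is at most $8t$ by (5.2). Otherwise $m$ has the type of $0$, and
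$$w_q(a_m-a_q)\le w_0(a_m-a_0)\le8t.$$

Thus (B) holds with $\nu=22$. Lemma 3.2 gives the factor $1+124\,l\le125\,l$. □

Consequently, every problem considered in [10] admits box-based relaxations, with one plane per box, that satisfy Proposition 2.4. On each box for a constraint in $l_j$ variables, their error is at most $125\,l_j$ times that of the least squares rule. This is an existence statement, and we do not claim that (3.1) and (5.1) can be evaluated efficiently.

## 6 Quadratic functions

For quadratic functions, an optimal isotone scheme can be written down. We denote boxes by $B=[c-h,c+h]$ with center $c$ and $h\ge0$. The construction is a second-order counterpart of the mean value form [6], and we state it for smooth functions in general.

**Lemma 6.1** *Let $g$ be twice continuously differentiable near $X$, and let $H(B)_{ij}:=\max_B|\partial_i\partial_jg|$. Then*
$$\mathcal L^\star_B(x):=g(c)+\nabla g(c)^\top(x-c)-\tfrac12h^\top H(B)h$$
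*defines an isotone scheme on $\mathbb B$.*

*Proof.* Let $x\in B'=[c'-h',c'+h']\subseteq B$, so that $|c'-c|\le h-h'$. For $\tau\in[0,1]$, put $c_\tau:=c+\tau(c'-c)$ and $h_\tau:=h+\tau(h'-h)$. Then $c_\tau\in B$ and $|x-c_\tau|\le h_\tau$. The derivative of
$$\tau\mapsto g(c_\tau)+\nabla g(c_\tau)^\top(x-c_\tau)-\tfrac12h_\tau^\top H(B)h_\tau$$
is $(x-c_\tau)^\top\nabla^2g(c_\tau)(c'-c)+h_\tau^\top H(B)(h-h')\ge0$. Together with $H(B')\le H(B)$, this gives $\mathcal L_B^\star(x)\le\mathcal L_{B'}^\star(x)$. The case $B'=\{x\}$ shows that $\mathcal L^\star_B\le g$ on $B$. □

This rule is local, and its error is quadratic in the diameter of $B$. By Corollary 4.2, it nevertheless has no finite factor on the class of smooth functions.

Now let $g$ be the sum of an affine function and $q(x):=x^\top Qx$, where $Q\ne0$ is symmetric. Set
$$M(h):=\max_{|v|\le h}q(v),\qquad m(h):=\min_{|v|\le h}q(v),\qquad\sigma(h):=h^\top|Q|h.$$
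Since $q$ is even, the function $\alpha\mapsto\omega(B,\nabla g(c)+\alpha)$ is even and convex. Hence $\gamma(B)=M(h)-m(h)$. The least squares slope also equals $\nabla g(c)$, so the scheme of [10] has factor $1$ here. It adds $m(h)$ to the tangent plane at $c$, whereas $\mathcal L_B^\star$ adds $-\sigma(h)$.

For the lower bound we average over translations, a device familiar from the theory of selectors [15]. We use the Markov–Kakutani theorem [9]: a commuting family of continuous affine self-maps of a nonempty compact convex subset of a Hausdorff locally convex space has a common fixed point.

**Theorem 6.2** *For such a quadratic function, the smallest factor of an isotone scheme on $\mathbb B$ is*
$$\kappa(Q):=\sup\Big\{\frac{M(h)+\sigma(h)}{M(h)-m(h)}\ \Big|\ h\ge0,\ M(h)>m(h)\Big\}.$$
*It is attained by $(\mathcal L_B^\star)$.*

*Proof.* The error of $\mathcal L^\star_B$ is $M(h)+\sigma(h)$. It vanishes if $M(h)=m(h)$, because then $Q_{ij}h_ih_j=0$ for all $i,j$. So $(\mathcal L^\star_B)$ has factor $\kappa(Q)$.

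Conversely, let an isotone scheme with factor $C$ be given. After a translation and the subtraction of an affine function, we may assume $g=q$ and $0\in\operatorname{int}(X)$. Write
$$g(c+v)-\mathcal L_B(c+v)=q(v)+b_B^\top v+\eta_B=:d_B(v),$$
normalized by $(b_B)_i=0$ whenever $h_i=0$. Our assumptions read
$$0\le d_B(v)\le C\,(M(h)-m(h))\qquad\text{for }|v|\le h, \tag{6.1}$$
$$d_{B'}(v)\le d_B(v+c'-c)\qquad\text{for }B'\subseteq B,\ |v|\le h'. \tag{6.2}$$

By homogeneity, this system is solvable for the subboxes of every dilate of $X$. Condition (6.1) confines $(b_B,\eta_B)$ to a compact set that depends only on $h$. By Tychonoff's theorem, the system for all boxes in $\mathbb R^l$ therefore has a nonempty solution set, which is convex and compact in the product topology.

Translations of the boxes act on this set. The Markov–Kakutani theorem yields a solution $(b_h,\eta_h)$ that depends only on $h$. By reflection, $(-b_h,\eta_h)$ is a solution as well. By convexity, we may thus assume $b_h=0$.

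Let $e^i$ be the $i$-th unit vector, and let $0<\tau\le h_i$. We apply (6.2) with $h'=h-\tau e^i$ and $c'=c+\tau e^i$. This gives
$$\eta_h-\eta_{h'}\ge\max_{|v|\le h'}\big(q(v)-q(v+\tau e^i)\big)=2\tau(|Q|h')_i-\tau^2Q_{ii}\ge\sigma(h)-\sigma(h')-2\tau^2|Q_{ii}|.$$
Now shrink the edges to zero one after another, each in $k$ equal steps, and let $k\to\infty$. As $\eta_0=0$, we obtain $\eta_h\ge\sigma(h)$. Then (6.1) yields $M(h)+\sigma(h)\le C(M(h)-m(h))$ for all $h$, that is, $C\ge\kappa(Q)$. □

The estimates in part (i) below are of the same kind as those for the gap between McCormick relaxations and convex hulls in [2]. Theorem 6.2 shows that this loss applies to every isotone scheme.

**Corollary 6.3** *(i) We always have $\kappa(Q)\le1+\sqrt{2l}$. For every $l$, some $Q$ satisfies $\kappa(Q)\ge\sqrt{l/8}$.*

*(ii) The least squares scheme for the quadratic function $g$ is isotone on $\mathbb B$ if and only if there is $\varsigma\in\{-1,1\}^l$ with $\varsigma_i\varsigma_jQ_{ij}\le0$ for all $i,j\in[l]$.*

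*Proof.* (i) Let $A_{ij}:=h_iQ_{ij}h_j$, and let $\varsigma$ be a uniformly random sign vector. Khintchine's inequality $\|y\|_2\le\sqrt2\,\mathbb E|y^\top\varsigma|$ [19], applied to the rows of $A$, gives
$$\sigma(h)\le\sqrt l\sum_i\|A_{i\cdot}\|_2\le\sqrt{2l}\;\mathbb E\|A\varsigma\|_1\le\sqrt{2l}\max_{|u|,|v|\le h}u^\top Qv\le\sqrt{2l}\,(M(h)-m(h)).$$
The last step uses $u^\top Qv=q(\frac{u+v}2)-q(\frac{u-v}2)$. Since $m(h)\le0$, the upper bound follows.

For the lower bound, take a symmetric Sylvester–Hadamard matrix of order $k$ with $l/2<k\le l$, padded with zeros. For the all-one vector $e$, we have $\sigma(e)=k^2$, $M(e)\ge0$, and $M(e)-m(e)\le2k^{3/2}$. Hence $\kappa(Q)\ge\sqrt k/2\ge\sqrt{l/8}$.

(ii) If such a $\varsigma$ exists, then $m(h)=-\sigma(h)$ for all $h$, so the least squares scheme equals $(\mathcal L_B^\star)$. Conversely, if the least squares scheme is isotone, then $\kappa(Q)\le1$ and thus $m(e)\le-\sigma(e)$. So some $v\in[-1,1]^l$ satisfies $v_iv_jQ_{ij}=-|Q_{ij}|$ for all $i,j$. Any sign vector with $\varsigma_iv_i\ge0$ for all $i$ has the required property. □

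Both cases occur in the test problem (P2) of [10]. The least squares scheme is isotone for the constraint function $1-\sum_ix_i^2$. It is not isotone for $\sum_ix_i^2-9$, where isotonicity costs exactly the factor $2$.

## 7 Parallelograms and clipped simplices

The proof of Theorem 5.1 relies on two long boxes overlapping substantially whenever they extend to the same side of a common point. Long cells that may be tilted can separate again. A single function can then carry many conflicting continuations at once, and looking outside the cell no longer helps.

**Theorem 7.1** *In each of the following cases, there is a Lipschitz function $g\colon X\to\mathbb R$ for which no isotone scheme on $\mathbb F$ has a finite factor:*

*(i) $l=2$, and $\mathbb F$ consists of all parallelograms in $X$;*

*(ii) $l=3$, and $\mathbb F$ consists of all nonempty sets $\Delta\cap B$, where $\Delta\subseteq X$ is a tetrahedron and $B\in\mathbb B$ may be degenerate.*

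*Proof.* We first fix an integer $C\ge1$ and construct a function on $\mathbb R^2$ that excludes the factor $C$. Let $\varepsilon:=1/(32C)$ and $N:=32C+1$. The *children* of $[0,1]$ are
$$[0,\varepsilon],\qquad\big[\tfrac{1-\varepsilon}2,\tfrac{1+\varepsilon}2\big],\qquad[1-\varepsilon,1].$$
Children of other intervals are defined by translation and scaling. We consider the resulting tree with root $[0,1]$ down to depth $N$, and write $|I|$ for the length of $I$.

Let $\psi\colon\mathbb R\to\mathbb R$ vanish outside $[\varepsilon,1-\varepsilon]$, equal $(1-3\varepsilon)/2\ge\frac14$ on the middle child, and have slopes $1$ and $-1$ on the two gaps. Define
$$\phi(\vartheta):=\sum_{\operatorname{depth}(I)<N}|I|\,\psi\Big(\frac{\vartheta-\min I}{|I|}\Big).$$
The summand of $I$ vanishes outside the interior of $I$ and is constant on each child of $I$. Hence $\phi$ is $1$-Lipschitz and vanishes outside $[0,1]$.

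Let $I$ have depth less than $N$. At the left endpoints of its three children, $\phi$ takes values $y,y',y$ with $y'-y\ge|I|/4$. Consequently,
$$\text{every affine function differs from }\phi\text{ by at least }|I|/8\text{ at one of these three points.} \tag{7.1}$$

Set $g(x):=x_1\phi(x_2/x_1)$ for $x_1\ne0$, and $g(x):=0$ for $x_1=0$. This function is odd and Lipschitz. For each $I$ in the tree, consider the parallelogram
$$P(I):=\{x\in\mathbb R^2\mid |x_2-\vartheta x_1|\le1\text{ for all }\vartheta\in I\}.$$
For $\vartheta\in I$, it contains the points $\pm(1,\vartheta)/|I|$. Moreover, $|g(x)-\phi(\vartheta)x_1|\le|x_2-\vartheta x_1|\le1$ on $P(I)$, so $\gamma(P(I))\le2$. If $I'$ is a child of $I$, then $P(I)\subseteq P(I')$.

Suppose that an isotone scheme on these parallelograms has factor $C$. Write $\mathcal L_{P(I)}=\lambda_I-\sigma_I$ with $\lambda_I$ linear, and put $p_I(\vartheta):=\lambda_I(1,\vartheta)$. Evaluation at the origin gives $0\le\sigma_I\le2C$. Let $I'$ be a child of $I$, and let $\vartheta\in I'$. Isotonicity at the points $\pm(1,\vartheta)/|I|$ gives
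$$|p_I(\vartheta)-p_{I'}(\vartheta)|\le|I|\,(\sigma_{I'}-\sigma_I).$$
Underestimation at the points $\pm(1,\vartheta)/|I'|$ gives
$$|\phi(\vartheta)-p_{I'}(\vartheta)|\le|I'|\,\sigma_{I'}\le2C\varepsilon|I|=|I|/16.$$
Since $p_I$ is affine, (7.1) shows that some child satisfies $\sigma_{I'}\ge\sigma_I+\frac1{16}$. After $N$ steps we reach an interval with $\sigma_I>2C$, a contradiction.

To prove (i), choose a square $Y_C$ centered at the origin that contains all $P(I)$. Multiply $g$ by a Lipschitz function that equals $1$ on $Y_C$ and vanishes outside $2Y_C$. The obstruction is unaffected by translations and dilations of the domain, and by positive multiples of $g$. We can therefore place pairwise disjoint copies of the squares $2Y_C$, $C\in\mathbb N$, in $X$ and scale each function to be $1$-Lipschitz. Their sum is Lipschitz and excludes every factor.

To prove (ii), write $X=X'\times[\zeta-\tau,\zeta+\tau]$. Take the function from (i) on $X'$, independent of $x_3$. A parallelogram with vertices $c\pm u$ and $c\pm v$ is the section at height $\zeta$ of the tetrahedron with vertices
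$$\big(c\pm(u+v),\,\zeta+\tau\big),\qquad\big(c\pm(u-v),\,\zeta-\tau\big).$$
For the parallelograms used above, this tetrahedron projects into the corresponding copy of $2Y_C$ and hence lies in $X$. Intersecting with the box $X'\times\{\zeta\}$ shows that all these parallelograms, placed at height $\zeta$, belong to $\mathbb F$. □

The cells in (ii) arise when bound tightening fixes a variable and the simplices of a triangulation are cut accordingly. The choice of boxes in [10] was motivated by the cost of retriangulating. Theorems 5.1 and 7.1 give a further reason for it: boxes admit isotone schemes with a bounded factor, whereas the family of such clipped simplices does not.

## 8 Conclusion

The non-monotonicity of the box-based relaxation in [10] is not caused by the least squares fit. It is shared by every local rule whose error stays within a fixed factor of the best affine error on all boxes. With a lower bound $\delta\le(2l)^{-2}$ on the relative edge lengths, monotonicity costs a local rule a factor of exact order $l\log(1/\delta)$. Information from outside the box reduces this to $O(l)$ for every continuous function. For quadratic constraints, the optimal modification keeps the slope and replaces the shift by a closed formula, so the global optimization problem for the shift is no longer needed.

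Three questions remain open. For arbitrary continuous functions, we have shown only that the best factor on all boxes lies between $\sqrt{l/8}$ and $125\,l$. We do not know whether simplices that are not clipped admit a finite factor. Finally, it would be useful to identify classes beyond quadratic functions for which an isotone scheme with a small factor can be computed efficiently.

## References

[1] Krzysztof R. Apt. "The essence of constraint propagation". *Theoret. Comput. Sci.* 221 (1999), pp. 179–210.

[2] Natashia Boland, Santanu S. Dey, Thomas Kalinowski, Marco Molinaro, and Fabian Rigterink. "Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions". *Math. Program.* 162 (2017), pp. 523–535.

[3] Agustín Bompadre and Alexander Mitsos. "Convergence rate of McCormick relaxations". *J. Global Optim.* 52 (2012), pp. 1–28.

[4] Sébastien Bubeck, Bo'az Klartag, Yin Tat Lee, Yuanzhi Li, and Mark Sellke. "Chasing nested convex bodies nearly optimally". In: *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms.* 2020, pp. 1496–1508.

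[5] Robert Burlacu, Björn Geißler, and Lars Schewe. "Solving mixed-integer nonlinear programmes using adaptively refined mixed-integer linear programmes". *Optim. Methods Softw.* 35.1 (2020), pp. 37–64.

[6] Ole Caprani and Kaj Madsen. "Mean value forms in interval analysis". *Computing* 25 (1980), pp. 147–154.

[7] Alberto Caprara and Marco Locatelli. "Global optimization problems and domain reduction strategies". *Math. Program.* 125 (2010), pp. 123–137.

[8] Marek Chrobak and Claire Kenyon-Mathieu. "Competitiveness via doubling". *ACM SIGACT News* 37.4 (2006), pp. 115–126.

[9] John B. Conway. *A Course in Functional Analysis.* 2nd ed. Springer, 1990.

[10] Gabriele Eichfelder, Moritz Link, Stefan Volkwein, and Leo Warnow. *An adaptive relaxation-refinement scheme for multi-objective mixed-integer nonconvex optimization.* Cited in its preprint version.

[11] Jürgen Garloff, Christian Jansson, and Andrew P. Smith. "Inclusion isotonicity of convex–concave extensions for polynomials based on Bernstein expansion". *Computing* 70 (2003), pp. 111–119.

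[12] Jürgen Garloff and Andrew P. Smith. "Rigorous affine lower bound functions for multivariate polynomials and their use in global optimisation". *Lecture Notes in Management Science* 1 (2008), pp. 199–211.

[13] Garth P. McCormick. "Computability of global solutions to factorable nonconvex programs: Part I – Convex underestimating problems". *Math. Program.* 10 (1976), pp. 147–175.

[14] Ramon E. Moore. *Interval Analysis.* Prentice-Hall, 1966.

[15] Krzysztof Przesławski and David Yost. "Continuity properties of selectors and Michael's theorem". *Michigan Math. J.* 36 (1989), pp. 113–134.

[16] R. Tyrrell Rockafellar. "Characterization of the subdifferentials of convex functions". *Pacific J. Math.* 17 (1966), pp. 497–510.

[17] Joseph K. Scott, Matthew D. Stuber, and Paul I. Barton. "Generalized McCormick relaxations". *J. Global Optim.* 51 (2011), pp. 569–606.

[18] Kanishka Raj Singh, Qiang Shen, and Sze Zheng Yong. *Mesh-based affine abstraction of nonlinear systems with tighter bounds.* arXiv:1811.02482. 2018.

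[19] Stanisław J. Szarek. "On the best constants in the Khinchin inequality". *Studia Math.* 58 (1976), pp. 197–208.
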